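# True discoveries in robust subspace clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust subspace clustering links each data point to the points selected by a LASSO regression. Soltanolkotabi, Elhamifar and Candès proved that their procedure makes at least order $d/\log\rho$ correct links per point, where $d$ is the subspace dimension and $\rho$ the sampling density, and suggested that this rate is the right one. This paper shows that it is not, and determines how far it can be improved. For every diverging density up to exponential, the number of correct links is asymptotic to $d(1-w)(1+\sigma^2\rho^{2/d}/w)$, where $\sigma$ is the noise level and $w$ is an explicit constant. It is thus of order $d$, and it increases with the density. We also find, with the sharp constant, the largest number of correct links that any value of the penalty yields without a wrong one. For large balanced clusters in $\mathbb R^n$, it is $\sigma\sqrt{nd}$.

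## 1. Introduction.

### 1.1. Motivation.

High-dimensional data often lie near several low-dimensional subspaces, and one would like to sort the points accordingly. Sparse subspace clustering [7] regresses each point on the others with an $\ell_1$ penalty, and then partitions the graph of nonzero coefficients. A selected point is a *true discovery* if it comes from the same subspace as the response, and a *false discovery* otherwise. False discoveries can merge clusters, while a shortage of true ones can split them.

Soltanolkotabi, Elhamifar and Candès [14] controlled both counts for noisy data. Their procedure makes no false discovery and at least $c\,d/\log\rho$ true ones [14, Theorems 3.1 and 3.2]. They argued that this scaling appears to be correct. In particular, they expected a single discovery when $\rho$ is exponential in $d$, since few points are then needed to represent another.

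This paper computes the count. It exceeds the bound of [14] by a factor of order $\log\rho$, which may be as large as $d$. We then ask how much more a different tuning could achieve, and prove a sharp limit that binds even an oracle who knows the labels.

### 1.2. Problem formulation and model.

We use the semirandom model of [14]. There are $N$ points $y_j=x_j+z_j$ in $\mathbb R^n$, each attached to one of several fixed subspaces. The signal $x_j$ is uniform on the unit sphere of its subspace, $z_j\sim\mathcal N(0,\sigma^2I/n)$, and all these vectors are independent.

Fix one point $y=x+z$. Let $S$ be its subspace, $d=\dim S$, $M$ the number of other points attached to $S$, and $\rho=M/d$. Points attached to other subspaces are called *foreign*. If $P$ and $P'$ are the orthogonal projections onto $S$ and onto a subspace $S'$ of dimension $d'$, the affinity is
$$\operatorname{aff}(S,S')=\|PP'\|_F/\sqrt{d\wedge d'}.$$

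The LASSO regresses $y$ on the other $N-1$ points:
$$\min_\beta\ \tfrac12\Big\|y-\sum_j\beta_jy_j\Big\|^2+\lambda\|\beta\|_1. \tag{1.1}$$
Write $\mathrm{TD}(\lambda)$ and $\mathrm{FD}(\lambda)$ for its numbers of true and false discoveries. The *two-step procedure* of [14] first finds a vector $\beta^\star$ of least $\ell_1$ norm with residual norm at most $2\sigma$. It then solves (1.1) with $\lambda=f(\|\beta^\star\|_1)$. The recommended choice is $f(t)=\alpha/t$.

## 2. Counting discoveries: Methods and concepts.

The arguments in this section are informal. Precise statements follow in Section 3.

### 2.1. Why more points do not give fewer neighbors.

At high density, the symmetric convex hull of the signals in $S$ behaves like a ball of radius
$$\Lambda=\sqrt{1-\rho^{-2/d}}\asymp\sqrt{(\log\rho)/d}.$$
A greedy method therefore approximates $x$ to fixed accuracy with about $\Lambda^{-2}\asymp d/\log\rho$ points.

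The LASSO behaves differently because its fit is continuous in $y$. With $\lambda=w\Lambda$, the fit is close to $(1-w)x$, so its divergence along $S$ is about $(1-w)d$ on average. Its Jacobian is the projection onto the span of the selected points. There must then be at least about $(1-w)d$ of them.

### 2.2. The effect of noise.

Noisy points leave $S$ in nearly orthogonal directions, which acts like a ridge penalty of size $\sigma^2$. Each selected point now contributes less to the divergence, so more points are needed. At high density the selected signals lie at distance about $\rho^{-1/d}$ from the line through $x$, and the effective ridge becomes $\sigma^2\rho^{2/d}$.

As $\lambda$ decreases, the count passes $d$. It keeps growing without error until $\lambda$ meets the largest correlation between $z$ and a foreign point.

## 3. Theoretical results.

Except in Theorem 3.4, $\sigma>0$ is fixed, $d\to\infty$, and all other parameters may depend on $d$. "With high probability" means with probability tending to one. We use three conditions, in which $\kappa$ is an arbitrary fixed constant.

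- *Affinity condition.* Every other subspace $S'$ obeys $\operatorname{aff}(S,S')\le\kappa/\log N$.
- *Sampling condition.* $\rho\to\infty$ and $\rho\le e^{\kappa d}$.
- *Dimension condition.* $d(\log N)^2\le\kappa n$ and $\log n=o(d)$.

These are the assumptions of [14], with $\rho\to\infty$ and $\log n=o(d)$ added. For bounded $\rho$, the bound in [14] is already of order $d$.

### 3.1. Main results.

For $0<w\le1$, put
$$G(w)=(1-w)\Big(1+\frac{\sigma^2\rho^{2/d}}{w}\Big).$$

**Theorem 3.1 (Exact number of true discoveries).** *Assume the three conditions and fix $w_0\in(0,1)$. With high probability, $\mathrm{FD}(\lambda)=0$ for all $\lambda\ge w_0\Lambda$. Moreover,*
$$\sup_{w_0\le w\le1}\Big|\frac{\mathrm{TD}(w\Lambda)}{d}-G(w)\Big|\to0\quad\text{in probability}.$$

Since the statement is uniform, it applies to penalties chosen from the data.

**Corollary 3.2 (The two-step procedure).** *Assume the three conditions, and let $\alpha_1/t\le f(t)\le\alpha_0/t$ for constants $0<\alpha_1\le\alpha_0<1-\sqrt3\sigma$. With high probability, the two-step procedure makes no false discovery and between $cd$ and $Cd$ true discoveries, where $c,C>0$ are constants. If $f(t)=\alpha/t$, the number of true discoveries is*
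$$d\,G\Big(\frac{\alpha}{1-\sqrt3\sigma}\Big)+o_P(d).$$

The factor $\log\rho$ can thus be removed from the guarantee of [14], and nothing more can be gained for this procedure. At $\rho=e^{d/2}$, the earlier guarantee is a constant while the truth is proportional to $d$. For the values $\sigma=0.3$ and $\alpha=0.25$ used in [14], and $\rho^{2/d}\approx1$, the formula gives $0.56d$. The simulations there, run at $\rho=5$, found about $d/2$.

We next optimize over the penalty. Let
$$\mathrm{TD}^\star=\max\{\mathrm{TD}(\lambda):\lambda>0,\ \mathrm{FD}(\lambda)=0\}.$$

**Theorem 3.3 (Most true discoveries without a false one).** *In place of the three conditions, assume the following:*

1. *$\max_{S'\ne S}\operatorname{aff}(S,S')\to0$, and at least half of the points are foreign;*
2. *$d(\log N)^2=o(n)$ and $(\log N)^3=o(d_{\min})$, where $d_{\min}$ is the least dimension of a subspace;*
3. *$\log N/\log(M/\sqrt{nd})\to\gamma\in[1,\infty)$.*

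*Then*
$$\frac{\mathrm{TD}^\star}{\sqrt{nd}}\to\frac{\sigma}{\sqrt{\gamma+(\gamma-1)\sigma^2}}\quad\text{in probability}.$$

For an example, take two orthogonal subspaces of dimension $d$, with $n=d^2$ and $\lfloor\exp(d^{1/4})\rfloor$ points on each. The bound of [14] is of order $d^{3/4}$, and the two-step procedure makes order $d$ true discoveries. The best penalty makes $(\sigma+o(1))d^{3/2}$, and no rule for choosing $\lambda$ can make more without a false discovery. On noiseless data the count never exceeds $d$, so the excess is due to the noise.

The last result treats the extreme case of fixed dimension and infinite density.

**Theorem 3.4 (Tightly packed points).** *Fix $d\ge2$ and $\lambda\in(0,1)$. Let $x_1,\dots,x_M$ be unit vectors in $\mathbb R^d$, in general position in the sense of [17], with $\max_j|\langle x_j,v\rangle|\ge1-\varepsilon$ for every unit $v$. Regress a uniformly random unit vector on them by (1.1). As $\varepsilon\to0$, the number of nonzero coefficients converges in distribution to*
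$$1+\operatorname{Binomial}(d-1,\,1-\lambda).$$

Even in this limit, a single discovery has probability only $\lambda^{d-1}$.

## 4. Comparisons with other works.

Later analyses of the noisy LASSO for subspace clustering mostly concern false discoveries. Wang and Xu [20] require only that the solution be nonzero. Wang, Wang and Singh [19] bound its support from below under a restricted eigenvalue assumption, with a noise tolerance that depends on that eigenvalue. Wu et al. [21] bound the probabilities of neighbor recovery events for a reweighted procedure. We know of no earlier determination of the count in this model.

Exact LASSO asymptotics are available for Gaussian designs of fixed aspect ratio [1], also uniformly in $\lambda$ [11]. They do not cover diverging density or noisy covariates. For noiseless Gaussian dictionaries, the replica calculations of Nakanishi-Ohno et al. [12] already indicate that $\ell_1$ approximation gains far less from overcompleteness than $\ell_0$ approximation does. Su [16] locates the first false selection in sparse linear regression, which is the analogue there of the question in Theorem 3.3.

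Several of our tools have precedents. The link between support size and divergence comes from the theory of degrees of freedom [22, 2]. Lemma A.5 is a volume version of it, in the spirit of Steiner formulas [10]. The equivalence of covariate noise and ridge penalization is classical [3]. The discretization in Lemma A.6 is reminiscent of the shadow bound of Spielman and Teng [15]. Theorem 3.4 is a spherical counterpart of the mixed volume formula of Edelsbrunner and Nikitenko [6, Corollary 5.1].

## 5. Discussion and open problems.

Our results concern one column of the similarity matrix, and they are asymptotic. Several questions remain.

- Theorem 3.3 limits the LASSO, not every algorithm. What is the corresponding limit for the bias-corrected Dantzig selector of [14]?
- The best penalty in Theorem 3.3 is asymptotic to $\sigma\sqrt{2(1+\sigma^2)(\log N)/n}$, which does not involve $d$. Does the denser graph obtained just above this value improve the spectral clustering step?
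- We have not treated noisy data at superexponential density. The form of $G$ suggests that the two-step procedure then makes far more than $d$ discoveries.

## Appendix: Proofs.

For random quantities, $o(\cdot)$ and $O(\cdot)$ denote deterministic bounds that hold with high probability, uniformly over the stated range. Vectors are measured in Euclidean norm. Constants $c,C$ may depend on the fixed parameters. We use standard Gaussian and spherical concentration [8, 18] freely.

### A.1. Preliminaries.

Let $Y$ have as columns the other points $y_1,\dots,y_M$ attached to $S$. Set
$$\xi=Py,\qquad\zeta=(I-P)y,\qquad\Xi=PY,\qquad Z=(I-P)Y.$$
These four are independent. Every data point has squared norm $1+\sigma^2+o(1)$, and $\|z\|=\sigma+o(1)$. Gaussian tail bounds also give
$$\|Pz\|+\max_j\|Pz_j\|=O\Big(\sqrt{\tfrac{d+\log N}n}\Big),\qquad\max_j\big(|\langle z,y_j\rangle|+|\langle x,z_j\rangle|\big)=O\Big(\sqrt{\tfrac{\log N}n}\Big). \tag{A.1}$$
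Whenever $m\log N=o(n)$, the restricted isometry property of Gaussian matrices gives
$$\max_{|A|\le m}\|Z_A^TZ_A-\sigma^2I\|=o(1). \tag{A.2}$$
The same holds for the matrix with columns $z_j$.

The *reduced problem* is (1.1) with only the columns of $Y$. Almost surely, both problems have unique solutions, which are continuous and piecewise linear in $\lambda$ and have linearly independent active columns [17]. Let $\beta$, $r$, $A$ and $k$ be the solution, residual, support and support size of the reduced problem. They are functions of $\lambda$.

The optimality conditions are $\|Y^Tr\|_\infty\le\lambda$ and $Y_A^Tr=\lambda s$, where $s=\operatorname{sgn}\beta_A$. Hence $\mathrm{FD}(\lambda)=0$ if and only if $|\langle y',r\rangle|\le\lambda$ for every foreign $y'$. In that case $\mathrm{TD}(\lambda)=k(\lambda)$.

The residual is the projection of $y$ onto $\{v:\|Y^Tv\|_\infty\le\lambda\}$. If $H_A$ is the projection onto the span of $Y_A$, then
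$$\beta_A=(Y_A^TY_A)^{-1}(Y_A^Ty-\lambda s),\qquad r=\lambda a+b, \tag{A.3}$$
where $a=Y_A(Y_A^TY_A)^{-1}s$ and $b=(I-H_A)y$ are orthogonal. In particular, $\|r\|/\lambda$ is nonincreasing in $\lambda$.

**Lemma A.1.** *Let $1\le m<\min(M,n)$. Almost surely, $k$ takes the value $m$. Moreover, if $k(\lambda)\ge m$, then $k(\lambda')=m$ for some $\lambda'\ge\lambda$.*

*Proof.* Fix $(A,s)$ with $|A|<n$, and $j\notin A$. Almost surely $\langle y_j,b\rangle\neq0$. So each equation $\langle y_j,\lambda a+b\rangle=\pm\lambda$ has at most one root, which is a function of $(y,Y_A,y_j)$. The probability that a second index outside $A$ has the same root is zero.

By continuity of the solution, near any $\lambda$ with $k(\lambda)<n$ the support size is therefore $k(\lambda)$ or $k(\lambda)+1$. If $k$ avoided the value $m$ on $[\lambda,\infty)$, the sets $\{k<m\}$ and $\{k>m\}$ would both be open there. Since $k=0$ for large penalties, connectedness gives the second claim.

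If $k<m$ always, letting $\lambda\to0$ gives $Y^Tb=0$ for some $A$ with $|A|<m$. This has probability zero. ∎

### A.2. The fitted vector.

In this subsection and the next, we assume the sampling and dimension conditions. Write $q=\rho^{-1/d}\ge e^{-\kappa}$ and $w=w(\lambda)=\min(\lambda/\Lambda,1)$. Note that $\Lambda\sqrt d\to\infty$ and $\sqrt{(\log N)/n}=o(\Lambda)$.

**Lemma A.2.** *Uniformly over $\lambda>0$,*
$$\|Pr\|\le(1+o(1))\lambda/\Lambda+o(1)\|r\|. \tag{A.4}$$
*Uniformly over $\lambda\ge w_0\Lambda$ and $j\in A(\lambda)$,*
$$r=wx+z+o(1),\qquad\Lambda\|\beta\|_1=1-w+o(1),\qquad|\langle x_j,x\rangle|=\Lambda+o(1).$$

*Proof.* For a unit $v\in S$, let $p(t)=\mathbb P(\langle x_1,v\rangle\ge t)$. We use the standard cap estimates (see [5] for the second)
$$2p(t)\le(1-t^2)^{(d-1)/2}\quad(0\le t\le1),\qquad p(t)\ge\frac{c\,(1-t^2)^{(d-1)/2}}{t\sqrt d}\quad(\sqrt{2/d}\le t\le1).$$

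Fix $\varepsilon\in(0,1)$ and take $t=(1-\varepsilon)\Lambda$. The weighted AM–GM inequality gives $1-t^2\ge q^{2(1-\varepsilon)^2}$, so eventually $Mp(t)\ge d\rho^\varepsilon$. By the relative Vapnik–Chervonenkis inequality [4, Theorem 5.1], the probability that some cap of measure $p(t)$ holds fewer than $Mp(t)/2$ of the $x_j$ is at most
$$4(2e\rho)^{d+1}e^{-Mp(t)/16}\to0.$$

Average the inequality $\langle y_j,r\rangle\le\lambda$ over $d$ points in the cap centered in the direction of $Pr$. By (A.2), their average noise has norm at most $2\sigma/\sqrt d$. Thus
$$(1-\varepsilon)\Lambda\|Pr\|\le\lambda+2\sigma\|r\|/\sqrt d,$$
which proves (A.4).

Next let $h_j=(|\langle x_j,x\rangle|-\Lambda)_+$. Since $1-(\Lambda+t)^2\le q^2e^{-2\Lambda t}$ for $t\ge0$,
$$\mathbb E\|h\|^2\le2Mq^{d-1}\int_0^\infty te^{-(d-1)\Lambda t}\,dt=\frac{2d}{q(d-1)^2\Lambda^2}\to0.$$

Now let $\lambda\ge w_0\Lambda$ and $\mu=Y\beta$. Comparison with the zero vector gives $\|\beta\|_1=O(1/\Lambda)$ and $\|\mu\|=O(1)$. Split $\beta$ into blocks of $d$ entries in decreasing order of magnitude. The Euclidean norms of the blocks after the first sum to at most $\|\beta\|_1/\sqrt d$. So (A.2) gives
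$$\|\beta\|\le C\|Z\beta\|+C\|\beta\|_1/\sqrt d=O(1).$$

By (A.1), $\langle z,\mu\rangle=o(1)$ and
$$\langle x,\mu\rangle\le\Lambda\|\beta\|_1+\|h\|\|\beta\|+o(1)=\Lambda\|\beta\|_1+o(1).$$
The optimality conditions give
$$\lambda\|\beta\|_1=\langle r,\mu\rangle=\langle x,\mu\rangle-\|\mu\|^2+o(1). \tag{A.5}$$
As $\lambda\ge w\Lambda$, we obtain $\|\mu\|^2\le(1-w)\langle x,\mu\rangle+o(1)$, and so
$$\|\mu-(1-w)x\|^2\le(1-w)\big(1-w-\langle x,\mu\rangle\big)+o(1).$$
The right side is at most $o(1)$. This is clear if $w=1$. Otherwise (A.4) gives $1-\langle x,\mu\rangle\le\|Pr\|+o(1)\le w+o(1)$.

This proves the formula for $r$, and (A.5) gives the one for $\|\beta\|_1$. For active $j$, we have
$$w\Lambda\le|\langle y_j,r\rangle|=w|\langle x_j,x\rangle|+o(1),$$
while $h_j=o(1)$. The last claim follows. ∎

**Lemma A.3.** *Under the affinity condition, with high probability $\mathrm{FD}(\lambda)=0$ for all $\lambda\ge w_0\Lambda$.*

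*Proof.* The vector $\nu=r/\lambda$ is the projection of $y/\lambda$ onto a convex set that does not depend on $\lambda$. So it is $\|y\|$-Lipschitz in $1/\lambda$, and $\|\nu\|=O(1/\Lambda)$. It suffices to bound the foreign correlations by $o(1)$ on a grid of values of $1/\lambda$ with spacing $1/d$. This grid has at most $N^2$ points.

Let $y'=x'+z'$ be a foreign point from $S'$. We have $\mathbb E\|Px'\|^2\le\operatorname{aff}(S,S')^2$, and $\|Px'\|$ has Lipschitz constant at most $\sqrt{d'}\operatorname{aff}(S,S')$. Hence $\|Px'\|=O(1/\sqrt{\log N})$ for all foreign points.

At each grid point, $\nu$ is independent of the foreign points, and its law is invariant under separate rotations of $S$ and $S^\perp$. A union bound gives
$$|\langle y',\nu\rangle|\le C\|\nu\|\Big(\|Px'\|\sqrt{\tfrac{\log N}d}+\sqrt{\tfrac{\log N}n}\Big)=o(1).\qquad∎$$

### A.3. Proofs of Theorem 3.1 and Corollary 3.2.

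Regard $J_A=P(I-H_A)P$ as an operator on $S$, and set $\tau_A=\operatorname{tr}(J_A)/d$. We evaluate $\tau_A$ in two ways. Fix a constant $K$, and note that $G$ is a decreasing bijection from $(0,1]$ to $[0,\infty)$.

**Lemma A.4.** *Uniformly over $\lambda\ge w_0\Lambda$ with $k\le Kd$, we have $\tau_A=G^{-1}(k/d)+o(1)$.*

*Proof.* Woodbury's identity gives $J_A=(I+\Xi_A(Z_A^TZ_A)^{-1}\Xi_A^T)^{-1}$. By (A.2),
$$\operatorname{tr}J_A=(1+o(1))\varphi(\Xi_A),\qquad\text{where }\varphi(B)=\operatorname{tr}(I_d+BB^T/\sigma^2)^{-1}.$$
The function $\varphi$ is $C\sqrt d$-Lipschitz in Frobenius norm, and a rank-one change of $B$ changes it by at most 2.

Write $x_j=\langle x_j,x\rangle x+(1-\langle x_j,x\rangle^2)^{1/2}v_j$, and let $V$ have columns $v_j$. Given $x$ and the inner products, the $v_j$ are independent and uniform on the unit sphere of $S\cap x^\perp$. By Lemma A.2 and (A.1), $\Xi_A-qV_A$ is a rank-one matrix plus a matrix of Frobenius norm $o(\sqrt d)$. Thus $\varphi(\Xi_A)=\varphi(qV_A)+o(d)$.

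For a fixed set $U$ with $|U|\le Kd$, the Marchenko–Pastur theorem [9] gives $\mathbb E\varphi(qV_U)/d=\omega+o(1)$, where $\omega\in(0,1]$ solves
$$1-\omega=\frac{|U|}d\cdot\frac{\omega}{\omega+\sigma^2/q^2}.$$
That is, $\omega=G^{-1}(|U|/d)$. The error is uniform because $|U|/d$ and $q$ range over compact sets. By concentration on products of spheres [8], $\varphi(qV_U)$ deviates from its mean by $\varepsilon d$ with probability at most $2e^{-c\varepsilon^2d^2}$.

It remains to count the possible supports. By Lemma A.2, there is a deterministic $\delta\to0$ such that, with high probability, they all lie in
$$\mathcal C=\{j:|\langle x_j,x\rangle|\ge\Lambda-\delta\}.$$
This set depends only on the inner products, and $\mathbb E|\mathcal C|\le M(q^2+2\delta)^{(d-1)/2}=e^{o(d)}$. So it has $e^{o(d^2)}$ subsets of size at most $Kd$. A conditional union bound finishes the proof. ∎

**Lemma A.5.** *For deterministic $\lambda>0$, $w\in[0,1]$ and $\varepsilon\in(0,1/2]$, the event*
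$$\mathcal B(\lambda,w)=\big\{\|\xi\|\le1+\varepsilon^2,\ \ \|Pr-w\xi\|\le\varepsilon^2,\ \ |\tau_A-w|\ge4\varepsilon\big\}$$
*has probability at most $2\sigma^{-1}\sqrt n\,e^{-\varepsilon^2d}$.*

*Proof.* Condition on $Y$ and $\zeta$, and let $V_d$ be the volume of the unit ball of $S$. The density of $\xi$ is the average over the unit sphere, which has area $dV_d$, of a Gaussian density $\phi(\xi-x)$. On the sphere $\sum_i|x_i|\ge1$, and every line meets the sphere at most twice. Hence
$$\int\phi(\xi-x)\,dS(x)\le\sum_i\int|x_i|\phi(\xi-x)\,dS(x)\le\frac{2d\sqrt n}{\sigma\sqrt{2\pi}}.$$
So the density of $\xi$ is at most $\sqrt n/(\sigma V_d)$.

For $h=\pm\varepsilon$, the map $\Phi(\xi)=\xi+hPr$ is injective, since $r$ is 1-Lipschitz in $\xi$. On the set where the signed support is $(A,s)$, it is affine with linear part $I+hJ_A$, by (A.3).

Consider the part of $\mathcal B$ where $h(\tau_A-w)\ge4\varepsilon^2$. Since $0\preceq J_A\preceq I$, on this part we have
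$$\|\Phi(\xi)\|\le1+hw+2\varepsilon^2,\qquad\log\det(I+hJ_A)\ge d(h\tau_A-h^2)\ge d(hw+3\varepsilon^2).$$
Its volume is therefore at most $V_de^{-\varepsilon^2d}$. Adding the two signs of $h$ gives the claim. ∎

**Lemma A.6.** *Uniformly over $\lambda\ge w_0\Lambda$ with $k\le Kd$, we have $\tau_A=w+o(1)$.*

*Proof.* A support may be optimal only on a tiny interval of penalties, so a grid alone does not suffice. We perturb the data to make it optimal at a grid point.

Fix $\varepsilon\in(0,1/2]$. Let $\mathcal G$ be the event on which:

- $y$ and the columns of $Y$ have norm at most $C$, and $\|\xi\|\le1+\varepsilon^2/2$;
- $Y_A^TY_A\succeq\sigma^2I/2$ for all $|A|\le Kd$;
- $\|Pr-w\xi\|\le\varepsilon^2/2$ for all $\lambda\ge w_0\Lambda$.

By (A.1), (A.2) and Lemma A.2, $\mathcal G$ has high probability. On $\mathcal G$, for $\lambda\ge C^2$ the support is empty and $\tau_A=w=1$.

Cover $[w_0\Lambda,C^2]$ by $O(n^6)$ intervals $[\lambda_0,\lambda_0+n^{-6}]$ with $\lambda_0\ge w_0\Lambda\ge1/n$, and fix one of them. For $|A|\le Kd$, let $E_{A,s}\subset\mathcal G$ be the event that some $\lambda$ in this interval has signed support $(A,s)$ and $|\tau_A-w(\lambda)|\ge5\varepsilon$.

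With $\eta=n^{-3}$, define a linear map $\Psi_{A,s}$ of the data by
$$y\mapsto y+\eta Y_As,\qquad Y_A\mapsto(1+\eta)Y_A,\qquad Y_{A^c}\mapsto Y_{A^c}.$$
Its Jacobian is at least 1. The logarithm of the density of one data point has gradient of norm at most $(n/\sigma^2)(1+\|v\|)$ at $v$. On $\mathcal G$, the map thus changes the joint log-density by $O(nd\eta)=o(1)$. It follows that
$$\mathbb P(E_{A,s})\le2\,\mathbb P(\Psi_{A,s}E_{A,s}).$$

Apply (A.3) to the transformed data, with the same $(A,s)$ and the deterministic penalty $\lambda'=(1+\eta)\lambda_0$. Writing $\Delta=\lambda-\lambda_0$, we get
$$(1+\eta)\beta_A'=\beta_A+\eta s+\Delta(Y_A^TY_A)^{-1}s,\qquad r'=r-\Delta a.$$
Both terms involving $\Delta$ are $O(n^{-11/2})$. So $\beta_A'$ has signs $s$, and for $j\notin A$,
$$|\langle y_j,r'\rangle|\le\lambda_0+O(n^{-11/2})<\lambda'.$$
Hence $(A,s)$ is the signed support of the transformed data at $\lambda'$.

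The value $\tau_A$ is unchanged, while $\xi$ and $r$ move by $o(1)$ and $w(\lambda)=w(\lambda_0)+o(1)$. The events $\Psi_{A,s}E_{A,s}$ are therefore contained in $\mathcal B(\lambda',w(\lambda_0))$. They are disjoint up to null sets, because their signed supports at $\lambda'$ differ.

By Lemma A.5, the sum of $\mathbb P(E_{A,s})$ over all $(A,s)$ and all intervals is $O(n^7e^{-\varepsilon^2d})$. This tends to zero. ∎

*Proof of Theorem 3.1.* Since $\rho^{2/d}$ is bounded, we may take a constant $K\ge G(w_0)+2$, and $G$ is uniformly Lipschitz on $[w_0/2,1]$. Lemmas A.4 and A.6 give $k/d=G(w)+o(1)$ whenever $\lambda\ge w_0\Lambda$ and $k\le Kd$.

In particular, $k$ never equals $\lfloor Kd\rfloor$ for $\lambda\ge w_0\Lambda$. By Lemma A.1, it never exceeds this value there either. Lemma A.3 completes the proof. ∎

*Proof of Corollary 3.2.* Take $w_0<\min(\alpha_1,\sqrt3\sigma)$. Lemma A.2 gives $\|r\|^2=w^2+\sigma^2+o(1)$. By continuity, $\|r\|=2\sigma$ at some $w=\sqrt3\sigma+o(1)$.

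By Lemma A.3, the corresponding $\beta$ solves (1.1). It therefore has least $\ell_1$ norm among all vectors with residual norm at most $2\sigma$, and
$$\Lambda\|\beta^\star\|_1=1-\sqrt3\sigma+o(1).$$
Thus $\lambda/\Lambda$ in the second step lies between $\alpha_1/(1-\sqrt3\sigma)$ and $\alpha_0/(1-\sqrt3\sigma)$, up to $o(1)$. Apply Theorem 3.1. ∎

### A.4. Proof of Theorem 3.3.

The hypotheses imply $M\ge\sqrt{nd}$ eventually, so $n\le N^2$. The sampling and dimension conditions follow, and (A.4) is available. Put $\ell=\log(M/\sqrt{nd})$ and
$$\lambda_\theta^2=\frac{2\sigma^4\ell}n(1+\theta^{-2}),\qquad\lambda_*^2=\frac{2\sigma^2(1+\sigma^2)\log N}n.$$
If $\theta_*$ is the limit claimed in the theorem, then
$$\lambda_\theta^2/\lambda_*^2\to(1+\theta^{-2})/(1+\theta_*^{-2}). \tag{A.6}$$

**Lemma A.7.** *Fix $\theta>0$ and let $m=\lceil\theta\sqrt{nd}\rceil$. Uniformly over $\lambda$ with $k(\lambda)=m$,*
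$$\lambda=(1+o(1))\lambda_\theta,\qquad\|Pr\|=O(\sqrt{d/n}),\qquad\|r\|=\sigma+o(1).$$

*Proof.* **Step 1: A uniform law of large numbers.** By rotation invariance we may write $Py_j=(1+\eta_j)g_j/\sqrt d$, with independent standard Gaussian vectors $g_j\in S$ and
$$\max_j|\eta_j|=O\big(\sqrt{(\log N)/d}+\sqrt{d/n}\big)=o(1/\ell).$$
Also $Z^T\zeta=(\sigma\|\zeta\|/\sqrt n)\,h$, where $h\in\mathbb R^M$ is standard Gaussian and independent of the $g_j$. Let $W$ be the $M\times(d+1)$ matrix with rows $(g_j,h_j)$.

For a 1-Lipschitz function $F$ on $\mathbb R^M$,
$$\sup_{\|p\|=1}|F(Wp)-\mathbb EF(Wp)|=O(\sqrt d).$$
The argument is due to Schechtman [13]. For unit $p,p'$, the vectors $W(p+p')$ and $W(p-p')$ are independent. Given the first, $F(Wp)-F(Wp')$ is an odd Lipschitz function of the second. The increments are therefore subgaussian at scale $\|p-p'\|$, and Dudley's bound applies.

Define $t_0$ by $M\,\mathbb P(|\mathcal N(0,1)|>t_0)=m$, and let $B=\sqrt m/t_0$. Then $t_0^2\sim2\ell$ and $\sqrt d=o(B)$. We claim that for each fixed real $v$ and $i=0,1,2$, uniformly over unit $p$,
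$$\sum_j\big(|(Wp)_j|-t_0-v/t_0\big)_+^i=(1+o(1))\,i!\,e^{-v}\,m/t_0^i. \tag{A.7}$$
For $i=0$, the sum counts the positive terms.

For $i=2$, take $F$ to be the square root of the left side, viewed as a function of $Wp$. It is 1-Lipschitz, so its variance is at most 1. Gaussian tail asymptotics give $\mathbb EF^2\sim2e^{-v}B^2$, and the claim follows. The sums for $i=2$ and $i=1$ are convex in $v$. Pointwise convergence of convex functions to a differentiable limit implies convergence of their one-sided derivatives. This gives the case $i=1$, and then the case $i=0$.

**Step 2: The optimality conditions.** Let $u=Pr$, and write
$$\big(u/\sqrt d,\ \sigma\|\zeta\|/\sqrt n\big)=Rp_0,\qquad R>0,\quad\|p_0\|=1.$$
Set $t=\lambda/R$ and $\tilde\beta=\sigma^2\beta/R$, and let $\mathcal S_t$ denote soft thresholding at level $t$. Since $Y^Tr=\Xi^Tu+Z^T\zeta-Z^TZ\beta$, the optimality conditions read
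$$\tilde\beta=\mathcal S_t(Wp_0-e),\qquad Re_j=\big((Z^TZ-\sigma^2I)\beta\big)_j-\eta_j\langle g_j,u\rangle/\sqrt d.$$

For $|U|\le3m$ and unit $p$, (A.7) gives $\|(Wp)_U\|=O(t_0\sqrt m)=O(\ell B)$. As $m\log N=o(n)$, (A.2) applies to $U\cup A$. Therefore
$$\|e_U\|=o(\|\tilde\beta\|+B)\qquad\text{for all }|U|\le3m. \tag{A.8}$$

**Step 3: The threshold.** We show that $t=t_0+o(1/t_0)$. Fix $\delta\in(0,1)$.

Suppose $t\ge t_0+\delta/t_0$. Then $\|\tilde\beta\|\le\|\mathcal S_{t_0}(Wp_0)\|+\|e_A\|$, so $\|\tilde\beta\|=O(B)$ and $\|e_A\|=o(B)$. All but $o(m)$ active indices thus have $|(Wp_0)_j|>t_0+\delta/(2t_0)$. By (A.7), this forces $m\le(e^{-\delta/2}+o(1))m$, a contradiction.

Suppose instead that $\Delta=t_0-t\ge\delta/t_0$. Then
$$\|\tilde\beta\|\le\|\mathcal S_{t_0}(Wp_0)\|+\Delta\sqrt m+\|e_A\|,$$
so $\|\tilde\beta\|+B=O(\Delta\sqrt m)$. The set $U=\{j:|(Wp_0)_j|>t_0-\delta/(2t_0)\}$ has $(e^{\delta/2}+o(1))m$ elements, and $|e_j|\ge\Delta/2$ on $U\setminus A$. Thus $\|e_U\|\ge c\Delta\sqrt m$, which contradicts (A.8).

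By monotonicity, (A.7) with $v=0$ now holds at the threshold $t$. Apply (A.8) to $U=A\cup\{j:|(Wp_0)_j|>t\}$. We get $\|\tilde\beta\|=O(B)$ and $\|e_U\|_1=o(m/t_0)$, whence
$$t\|\tilde\beta\|_1=(1+o(1))m.$$

**Step 4: The residual.** We have
$$\langle W^T\tilde\beta,p_0\rangle=t\|\tilde\beta\|_1+\|\tilde\beta\|^2+\langle\tilde\beta,e\rangle=(1+o(1))m.$$
On the other hand, for every unit $p$,
$$\sum_j|\tilde\beta_j||(Wp)_j|\le t\|\tilde\beta\|_1+\|\tilde\beta\|\|\mathcal S_t(Wp)\|=(1+o(1))m.$$
Hence $W^T\tilde\beta=m(p_0+o(1))$ and $\sum_j\eta_j\tilde\beta_jg_j=o(m)$. The first $d$ coordinates give
$$\xi-u=\Xi\beta=\frac{m}{\sigma^2d}\,u+o\Big(\frac{Rm}{\sqrt d}\Big).$$

Here $Rm/\sqrt d\le m\|u\|/d+O(1)$, $\|\xi\|=1+o(1)$ and $m/d\to\infty$. It follows that $\|u\|=(1+o(1))\sigma^2d/m$, and so
$$\lambda^2=t^2R^2=(1+o(1))\,2\ell\sigma^4\Big(\frac d{m^2}+\frac1n\Big).$$
Finally, $r=u+\zeta-Z\beta$ and $\|Z\beta\|=O(RB)=o(1)$. ∎

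**Lemma A.8.** *Fix $\delta\in(0,1/10)$. With high probability, for every $\lambda>0$ with $\|Pr\|\le\delta\|r\|$, some foreign point obeys*
$$|\langle y',r\rangle|\ge(1-4\delta)\lambda_*\|r\|/\sigma.$$

*Proof.* We first discretize the path $\hat r=r/\|r\|$. By (A.3), it is 1-Lipschitz in $\log\lambda$. It is constant for $\lambda\ge C$.

To treat small penalties, let $\delta_0=N^{-3n}$. One-dimensional marginals of a data point have density at most $\sqrt n/\sigma$. There are at most $N^n$ pairs $(A,j)$ with $|A|<n$ and $j\notin A$. So with high probability, for all such $A$ and $j$,
$$\operatorname{dist}(y_j,\operatorname{span}Y_A)\ge\delta_0,\qquad\|b\|\ge\delta_0,\qquad|\langle y_j,b\rangle|\ge\delta_0^2.$$
The first bound gives $\|a\|\le n/\delta_0$ for all signed supports.

The support can change only at a penalty where $|A|<n$ and $|\langle y_j,\lambda a+b\rangle|=\lambda$ for some $j\notin A$. This requires $\delta_0^2\le\lambda(1+Cn/\delta_0)$, so $\lambda>\delta_0^4$. On $(0,\delta_0^4]$, therefore, $\hat r$ is either constant (if $|A|=n$) or within $2n\delta_0^2$ of $b/\|b\|$.

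Take a deterministic grid on $[\delta_0^4,C]$ with spacing $1/n$ in $\log\lambda$. It has at most $N^5$ points, and it approximates the whole path $\hat r$ to within $2/n=o(\lambda_*)$.

Let $v=\hat r$ at a grid point, and suppose $\|Pv\|\le2\delta$. Given $Pv$, the vector $(I-P)v$ is uniform on a sphere in $S^\perp$. For a foreign subspace $S'$,
$$\mathbb E\big(\|P'v\|^2\mid Pv\big)\ge(1-4\delta^2)\frac{d'-\|PP'\|_F^2}{n-d}\ge(1-5\delta^2)\frac{d'}n.$$
So $\|P'v\|\ge(1-\delta)\sqrt{d'/n}$, except with probability $2e^{-c\delta^2d'}$. Since $\log N=o(d')$, with high probability this holds for all such grid points and all $S'$.

Condition on such a $v$. For a point $y'$ from $S'$, the variable $\langle y',v\rangle$ has the law of
$$\|P'v\|\,g_1/\|g\|+\sigma g_0/\sqrt n,$$
where $g\in\mathbb R^{d'}$ and $g_0\in\mathbb R$ are independent standard Gaussians. Let $t=(1-\delta)\sqrt{2(\log N)/(1+\sigma^2)}$. The event
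$$g_1\ge t,\qquad g_0\ge\sigma t,\qquad\|g\|\le(1+\delta)\sqrt{d'}$$
has probability at least $N^{-(1-\delta)^2-o(1)}-e^{-c\delta^2d'}\ge N^{-1+\delta}$. On this event, $\langle y',v\rangle\ge(1-3\delta)\lambda_*/\sigma$.

There are at least $N/2$ independent foreign points, so all of them fail with probability at most $\exp(-N^\delta/2)$. A union bound over the grid concludes the proof. ∎

*Proof of Theorem 3.3.* **Upper bound.** Fix $\theta>\theta_*$ and let $m=\lceil\theta\sqrt{nd}\rceil$. If $k(\lambda)\ge m$, Lemma A.1 gives $\lambda'\ge\lambda$ with $k(\lambda')=m$. By monotonicity and Lemma A.7,
$$\frac{\|r(\lambda)\|}\lambda\ge\frac{\|r(\lambda')\|}{\lambda'}=(1+o(1))\frac\sigma{\lambda_\theta}.$$
Since $\lambda_\theta=o(\Lambda)$, (A.4) gives $\|Pr\|=o(\|r\|)$. Lemma A.8 then yields a foreign point with
$$|\langle y',r\rangle|/\lambda\ge(1-4\delta-o(1))\lambda_*/\lambda_\theta.$$
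By (A.6), this exceeds 1 when $\delta$ is small. Every such $\lambda$ thus produces a false discovery, and $\mathrm{TD}^\star<m$ with high probability.

**Lower bound.** Fix $0<\theta<\theta_*$ and again let $m=\lceil\theta\sqrt{nd}\rceil$. By Lemma A.1, $\{\lambda:k(\lambda)=m\}$ is a nonempty finite union of intervals. Let $\hat\lambda$ be the midpoint of the rightmost one.

This choice depends only on the Gram matrix of $(y,Y)$. So $r=r(\hat\lambda)$ is independent of the foreign points, and its law is invariant under separate rotations of $S$ and $S^\perp$. Since the affinities tend to zero and $\log N=o(d_{\min})$, all foreign points obey $\|Py'\|=o(1)$.

For fixed $\varepsilon>0$, a union bound and Lemma A.7 give, for all foreign points,
$$|\langle y',r\rangle|\le\|Py'\|\|Pr\|\sqrt{\frac{4\log N}d}+(1+\varepsilon)\|y'\|\|r\|\sqrt{\frac{2\log N}{n-d}}\le(1+\varepsilon+o(1))\lambda_*.$$
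By (A.6), this is less than $\hat\lambda=(1+o(1))\lambda_\theta$ when $\varepsilon$ is small. Hence $\mathrm{FD}(\hat\lambda)=0$ and $\mathrm{TD}^\star\ge m$ with high probability. ∎

### A.5. Proof of Theorem 3.4.

Here $o(1)$ is deterministic and refers to $\varepsilon\to0$. For a response $\xi\in\mathbb R^d$, the residual $r(\xi)$ is the projection of $\xi$ onto a polytope lying between the centered balls of radii $\lambda$ and $\lambda/(1-\varepsilon)$.

For unit $x$, we thus have $\|r\|\le\lambda/(1-\varepsilon)$ and $\|x-r\|\le1-\lambda$. Hence $r(x)=\lambda x+o(1)$ uniformly. As $x-r$ lies in the range of $H_A$, we also have $(I-H_A)x=o(1)$.

Fix $h\in(0,1)$. The map $\Phi(\xi)=\xi+hr(\xi)$ is a piecewise affine, bi-Lipschitz homeomorphism of $\mathbb R^d$ that fixes the origin. Its linear part $D=I+h(I-H_A)$ is symmetric and has determinant $(1+h)^{d-k}$. On the unit sphere,
$$\Phi(x)=(1+h\lambda)x+o(1),\qquad D^{-1}x=x+o(1).$$

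The image of the unit ball therefore has volume $((1+h\lambda)^d+o(1))V_d$. Its outward vector surface element is $\det(D)D^{-1}x\,dS(x)$, since the boundaries of the affine pieces meet the sphere in a null set. By the divergence theorem, the same volume equals
$$\frac1d\int\det(D)\,\langle\Phi(x),D^{-1}x\rangle\,dS(x)=V_d\,(1+h\lambda+o(1))\,\mathbb E(1+h)^{d-k}.$$
Hence $\mathbb E(1+h)^{d-k}\to(1+h\lambda)^{d-1}$ for all $h\in(0,1)$. Both sides are polynomials in $1+h$ of degree at most $d$, so their coefficients converge. Thus $d-k$ converges in distribution to $\operatorname{Binomial}(d-1,\lambda)$, which is the claim. ∎
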